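# Near-Minimax and Asymptotically Optimal Matroid Semi-Bandits with Finitely Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Dam (2026) showed that the optimal logarithmic regret coefficient $C^\star$ of a Bernoulli matroid semi-bandit is attainable with finitely many expected independence queries. Their regret remainder depends on the spacing of all arm means, and no worst-case rate is given. We prove finite-time guarantees at the same query cost. For $d$ arms at balanced rank, one anytime policy keeps their orders of queries and memory, attains $C^\star$, and has worst-case regret $O(d\sqrt{T\log(dT)})$. This is minimax optimal up to the logarithm, even among learners that know the matroid. The remainder beyond $C^\star\log T$ falls from order $\sqrt{\log T}$ to order $\log\log T$, plus an explicit term that ignores gaps irrelevant to optimality. Two lower bounds limit further improvement. Sublinear regret alone requires $\Omega(d^2/\log d)$ expected queries at balanced rank. Unless exponentially many queries are allowed, the best worst-case dependence on the horizon is $\sqrt{T\log T}$ if the last query must have finite expected time, and $\sqrt{T\log\log T}$ otherwise. We attain both.

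## 1 Introduction

A matroid semi-bandit learner repeatedly chooses a basis of a rank-$r$ matroid on $d$ arms and observes the reward of each chosen arm (Kveton et al., 2014). With Bernoulli rewards and a known matroid, the optimal regret is asymptotically $C^\star(\mu)\log T$ (Talebi & Proutière, 2016). Nguyen and Dam (2026) study a learner that must instead discover the matroid through independence queries. Their policy ECR-KL attains $C^\star(\mu)$ with $O(Ld\log(r+1))$ expected queries over an infinite run, where $L$ is the number of distinct means. Its bound says little at a fixed horizon, because the remainder grows when any two means approach each other. We ask whether the same query budget gives near-optimal regret at every horizon.

There are two obstacles. First, ECR-KL pauses learning to resolve a violated comparison, and it can incur linear regret during the pause. We let a certificate be wrong by a shrinking tolerance and never pause. The error of successive certificates halves, which can happen at most $L-1$ times. Second, a certificate of single exchanges may explore only one outside arm per round, which is too slow for the minimax rate. We add packings of near-optimal bases at several sampling rates. The packings that are rebuilt most often are the cheapest to build.

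**Contributions.** Write $q=d-r$ and $s=\min\{r,q\}$. The rank is *balanced* when $s=\Theta(d)$.

- **Finite-time learning.** Slack-KL satisfies every conclusion of the main theorem of Nguyen and Dam at every rank, with a smaller query bound. It also has an explicit remainder and a worst-case guarantee (Theorem 1).
- **Near-minimax regret.** Packed Slack-KL attains $C^\star$ and has worst-case regret $O(\sqrt{sqT\log(dT)})$. At balanced rank it uses $O(Ld\log d)$ expected queries and $O(d)$ words (Theorem 2).
- **The query cost of consistency.** At balanced rank, every policy with $o(T)$ regret on all instances needs $\Omega(d^2/\log d)$ expected queries on some instance (Theorem 3). The earlier lower bound was $\Omega(d\log d)$ and assumed that the policy attains $C^\star$.
- **The horizon cost of finite queries.** The rates $\sqrt{T\log T}$ and $\sqrt{T\log\log T}$ of our two confidence schedules are optimal in $T$ under the corresponding query requirements (Theorem 4).

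## 2 Model and regret benchmark

**Notation.** Logarithms without a subscript are natural. The letter $C$ and the symbol $\lesssim$ hide absolute constants. For a vector $x$, put $x(A)=\sum_{i\in A}x_i$. Matroid closure is $\mathrm{cl}$, and Bernoulli relative entropy is $\mathrm{kl}$.

**Stochastic interaction.** We use the model of Nguyen and Dam (2026). An instance is a loopless matroid of rank $1\le r<d$ on $E=[d]$, together with means $\mu\in(0,1)^d$. The learner knows only $d$ and $r$. In round $t$ it selects a basis $A_t$ and observes independent Bernoulli$(\mu_i)$ rewards for $i\in A_t$. With $\mu^\star$ the largest mean of a basis, define

$$\Delta(A)=\mu^\star-\mu(A),\qquad R_\mu(T)=\mathbb E\sum_{t\le T}\Delta(A_t).$$

A policy is *consistent* if $R_\mu(T)=o(T)$ on every instance. It is *uniformly efficient* if $R_\mu(T)=o(T^a)$ for every $a>0$ on every instance.

**Structural access.** Before each round the learner may ask finitely many queries, each revealing whether a set is independent. Let $Q_T$ count the queries through round $T$, and let $Q_\infty=\sup_TQ_T$. Let $\tau_{\rm last}$ be the number of rounds preceding the last query. All policies must be *universally feasible*: on every instance, they almost surely play only bases.

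**Known-matroid benchmark.** The insertion loss of arm $i$ is $\Delta_i=\min\{\Delta(A):A\text{ a basis},\ i\in A\}$. Put

$$m_i=\mu_i+\Delta_i,\qquad E_+=\{i:\Delta_i>0\},\qquad C^\star(\mu)=\sum_{i\in E_+}\frac{\Delta_i}{\mathrm{kl}(\mu_i,m_i)}.$$

Every uniformly efficient policy has $\liminf_T R_\mu(T)/\log T\ge C^\star(\mu)$, including at ties (Nguyen & Dam, 2026, Proposition 2.2).

A *gap* is any positive difference $\mu_i-\mu_j$. Let $\Delta_{\min}$ be the least positive loss $\Delta(A)$ of a basis, or $1$ if all bases are optimal. Put $\Lambda=\log(2d/\Delta_{\min})$. At a unique optimum, $\Delta_{\min}=\min_{i\in E_+}\Delta_i$. The smallest gap can be arbitrarily smaller than $\Delta_{\min}$.

**Table 1:** Guarantees at balanced rank, with the thresholds $m_i$ bounded away from one. Each policy uses $O(d)$ words and has $\mathbb E\tau_{\rm last}<\infty$.

| Method | Expected total queries | Regret beyond $C^\star\log T$ | Worst-case regret |
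|---|---|---|---|
| ECR-KL (Nguyen & Dam, 2026) | $O(Ld\log d)$ | $O_\mu(\sqrt{\log T})$, depending on all gaps | none stated |
| Slack-KL | $O(Ld\log d)$ | $O(C^\star\log\log T)+\widetilde O(d^2/\Delta_{\min})$ | $O(d^{3/2}\sqrt{T\log(dT)})$ |
| Packed Slack-KL | $O(Ld\log d)$ | $O(C^\star\log\log T)+\widetilde O(d^4/\Delta_{\min})$ | $O(d\sqrt{T\log(dT)})$ |

## 3 The Slack-KL algorithm

Slack-KL works in epochs of halving precision. Only its builds use the oracle. The packed variant inserts further rounds between epochs.

### 3.1 Certificates and slack

We use the build of Nguyen and Dam. Given an order of the arms, a greedy scan returns a basis $B=(b_1,\dots,b_r)$. For each arm define

$$\kappa(i)=\min\{l:i\in\mathrm{cl}(\{b_1,\dots,b_l\})\},\qquad j(i)=b_{\kappa(i)}.$$

For $i\notin B$, binary search finds $\kappa(i)$, and $B-j(i)+i$ is a basis. A build costs at most

$$c_{d,r}=d+q\lceil\log_2r\rceil$$

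queries. We measure the error of the certificate $(B,\kappa)$ by its *slack*

$$\gamma=\max_{i\in E}\{\mu_i-\theta_i(\mu)\},\qquad\text{where }\theta_i(x)=\min_{l\le\kappa(i)}x_{b_l}.$$

The slack is either zero or a gap. It is zero exactly when the certificate is correct in the sense of Nguyen and Dam.

**Lemma 1 (Approximate certificates).** *A certificate of slack $\gamma$ satisfies*

$$m_i-\gamma\le\theta_i(\mu)\le m_i\quad(i\in E),\qquad \Delta(B)\le s\gamma\,\mathbf 1\{\gamma\ge\Delta_{\min}\},$$

$$\Delta(B-j(i)+i)\le\Delta(B)+\Delta_i+\gamma\quad(i\notin B).$$

### 3.2 Learning and tests

For $k\ge1$ set

$$\varepsilon_k=2^{-k},\qquad\lambda_k=20\log(2dk),\qquad n_k=\lceil4^k\ell_k\rceil.$$

We consider two choices of $\ell_k$, each with an associated factor $\psi$:

- The *standard schedule* has $\ell_k=\lambda_k+k$ and $\psi(T)=\log(2dT)$.
- The *iterated schedule* has $\ell_k=\lambda_k$ and $\psi(T)=\log(2d\log(8T))$.

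The learner records only the rewards specified below and keeps them across epochs. Let $N_i$ count the recorded rewards of arm $i$, and let $\widehat\mu_{i,n}$ be the average of the first $n$. Put $U_{i,k}(0)=1$ and, for $1\le n<n_k$,

$$U_{i,k}(n)=\sup\{u\in[\widehat\mu_{i,n},1]:n\,\mathrm{kl}(\widehat\mu_{i,n},u)\le\log(n_k/n)+\lambda_k\}.$$

**Algorithm 1 (Slack-KL).** Build from the label order. In epoch $k=1,2,\dots$:

1. Play $B$ for $qn_k$ rounds. Record the rewards of each $j\in B$ until $N_j=n_k$, and set $\nu_j=\widehat\mu_{j,n_k}$.
2. For each $i\notin B$: while $N_i<n_k$ and $U_{i,k}(N_i)>\theta_i(\nu)-3\varepsilon_k$, play $B-j(i)+i$ and record the reward of $i$.
3. Call $i$ *measured* if $N_i=n_k$, and then set $\nu_i=\widehat\mu_{i,n_k}$. Call every other arm *screened*.
4. If some measured arm has $\nu_i>\theta_i(\nu)+6\varepsilon_k$, rebuild. The new order lists the measured arms by decreasing $\nu$, followed by the screened arms.

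Epoch $k$ lasts between $qn_k$ and $2qn_k$ rounds.

### 3.3 Packing

The routine $\mathrm{Pack}(F,v,b,K)$ takes a spanning set $F$, weights $v$, a bonus $b>0$, and an integer $K\ge1$. It first computes a greedy basis $B'$ of $F$ for $v$. It then starts with empty sets $A_1,\dots,A_K$ and scans $F$ by decreasing $v_i+b\mathbf 1\{i\notin B'\}$. For each arm $i$ it finds the least $l$ such that $A_l+i$ is independent:

- If there is no such $l$, it skips $i$.
- If $i\in B'$, it adds $i$ to all of $A_l,\dots,A_K$.
- If $i\notin B'$, it adds $i$ to $A_l$ only.

The output is the list $B',A_1,\dots,A_K$, all of which are bases (Lemma D.1).

We maintain one such list for each *tier* $h=0,\dots,J$. Define

$$x_h=2^{(4/3)^h},\qquad y_h=(h+2)^2x_{h+1},\qquad K_h=\lceil y_hq/s\rceil,\qquad J=\min\{h:y_h>s\}.$$

Thus $J+1=O(\log\log(4s))$. Also define

$$Z_h=\{3x_{h'}:\max(h-2,0)\le h'\le J\}\cup\{48y_h\},\qquad u_k=2^{-k-1},\qquad p_{h,k}=\left\lfloor\frac{2\ell_k}{(x_hu_{k+1})^2}\right\rfloor.$$

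**Algorithm 2 (Packing phases).** Start with the live set $F_1=E$, estimates $v^1_i=1/2$, and radii $w^1_i=x_0u_1=1/2$. In phase $k=1,2,\dots$:

1. If $k=1$, build every tier $h$ by $\mathrm{Pack}(F_k,v^k,16y_hu_k,K_h)$. If $k>1$, let $k_h$ be the phase in which tier $h$ was last built. Rebuild it by the same call if some $i,j\in F_k$ and $z\in Z_h$ satisfy
$$\max\{zu_k,\ 2(w^k_i+w^k_j)\}<v^k_i-v^k_j-w^k_i-w^k_j\le zu_{k_h}.\tag{1}$$
2. For each $h$, play each of the $K_h+1$ bases of tier $h$ exactly $p_{h,k}$ times.
3. Let $F_{k+1}$ be the union of all stored bases. For $i\in F_{k+1}$, take the least tier $h$ with a basis containing $i$, and set $w_i^{k+1}=x_hu_{k+1}$. Let $v_i^{k+1}$ be the average of the $p_{h,k}$ rewards of $i$ just obtained from the first such basis, or $1/2$ if $p_{h,k}=0$.

**Packed Slack-KL.** Let $k_*=10+\lceil3\log_2s\rceil$. Run phases $1,\dots,k_*$. Then, for $k=1,2,\dots$, run epoch $k$ followed by phase $k+k_*$. The two algorithms do not share observations.

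After step 1 of phase $k+k_*$, a *guard* checks that every stored basis $A$ consists of measured arms and satisfies

$$\nu(A)\ge\nu(B)-3s\varepsilon_k.\tag{2}$$

Here $B$, $\nu$ and the measured arms are those of Algorithm 1 at the end of epoch $k$. If the check fails, Algorithm 2 is stopped permanently. The rounds of this and every later phase are then spent playing the current basis $B$ of Algorithm 1. Phase lengths are deterministic, so this is well defined.

## 4 Finite queries and finite-time regret

**Theorem 1 (Slack-KL).** *On every instance and under either schedule, Algorithm 1* (i) *is universally feasible and uses $O(d)$ words.* (ii) *Its queries satisfy*

$$\mathbb EQ_\infty\le(1+d^{-10})\,L\,c_{d,r},$$

*and its final certificate almost surely has slack zero.* (iii) *Under the standard schedule, $\mathbb E\tau_{\rm last}<\infty$.* (iv) *For all $T\ge1$,*

$$R_\mu(T)\le C^\star(\mu)\bigl(\log T+20\log\log(8T)\bigr)+C\frac{qs\Lambda}{\Delta_{\min}}+C\sum_{i\in E_+}\frac{\Lambda^7}{(1-m_i)\Delta_i}.\tag{3}$$

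*In particular, the policy is uniformly efficient, $R_\mu(T)/\log T\to C^\star(\mu)$, and regret is bounded when $E_+=\varnothing$.* (v) *For all $T\ge1$, $R_\mu(T)\le Cs\sqrt{qT\psi(T)}$.*

For comparison, Nguyen and Dam (2026, Theorem 4.1) prove $\mathbb EQ_\infty\le\frac{4dL}{d+L+1}c_{d,r}$ and a remainder $O_\mu(\sqrt{\log T})$. At a unique optimum, (3) depends on the means only through the pairs $(\mu_i,m_i)$ that define $C^\star$.

With ties, dependence on $\Delta_{\min}$ is unavoidable. On the uniform matroid $U_{2,3}$ with all means $1/2$, some arm is omitted in at least $T/3$ rounds in expectation. Raise its mean by a small $g$ and take $T=\lfloor1/(72g^2)\rfloor$. By Pinsker's inequality it is still omitted in at least $T/6$ rounds in expectation. The regret is then $\Omega(1/g)$, although $E_+=\varnothing$.

**Theorem 2 (Packed Slack-KL).** *Under either schedule, Packed Slack-KL is universally feasible. On every instance and for all $T\ge1$, it satisfies*

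$$R_\mu(T)\le C\sqrt{sqT\psi(T)},\tag{4}$$

*and it satisfies (3) with $qs^3$ in place of $qs$. At balanced rank it uses $O(d)$ words and $O(Ld\log d)$ expected queries. At arbitrary rank these bounds are $O((J+1)d)$ and $O((J+1)^2Lc_{d,r})$. Under the standard schedule, $\mathbb E\tau_{\rm last}<\infty$.*

The factor $\sqrt{sqT}$ is optimal even for a known matroid. Take $r-s$ coloops and $s$ capacity-one groups with at least $\lfloor q/s\rfloor+1$ arms each. Apply the Bernoulli lower bound of Auer et al. (2002) with an independent prior in each group. This gives regret $\Omega(\sqrt{sqT})$ for $T\ge2q/s$.

Both query bounds rest on the following elementary fact.

**Lemma 2 (Number of scales).** *If $g_1,\dots,g_n$ are gaps and $g_{l+1}\le g_l/2$ for all $l<n$, then $n\le L-1$.*

*Proof sketch of Theorems 1 and 2.* In an epoch with accurate estimates, a rebuild replaces a slack above $4\varepsilon_k$ by a slack of at most $2\varepsilon_k$. Lemma 2 therefore bounds the number of builds. Once the slack is below $\Delta_{\min}$, only arms of $E_+$ incur regret, and their indices are compared with nearly exact thresholds.

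In the packed policy, tier $h$ misses only $O(s/y_h)$ arms of a near-optimal basis, so those arms can be sampled slowly. The tier is built $O(L(J-h+1))$ times in expectation. At balanced rank, its cost per build is geometric in $h$, so the total cost has the order of the last tier's cost. The guard bounds the loss when estimates fail. Full proofs are in Appendices A–D. □

## 5 Lower bounds for queries and horizon

**Theorem 3 (The query cost of consistency).** *Let $r\le d/2$ and $2\le L\le1+r/(44\log d)$. For every universally feasible, consistent policy, there is an instance with $L$ mean levels on which*

$$\mathbb P\bigl(Q_\infty\ge(L-1)d/4\bigr)\ge1/2.$$

For $r>d/2$, the theorem applies with $(2q,q)$ in place of $(d,r)$, by adding $r-q$ coloops of mean $1/2$. Thus, at balanced rank, bare consistency costs $\Omega(d^2/\log d)$ expected queries, while all the guarantees of Theorem 2 cost $O(d^2\log d)$. For $L$ in the stated range, the two bounds differ by one logarithmic factor.

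*Proof sketch.* Small random sets of arms fall below a tied top level, at successively finer scales. Each removal lowers the rank of the top level by one. A consistent learner must certify this drop, which takes $d/4$ queries. The next set is too large to find by guessing, so the certifications cannot be combined (Appendix E). □

**Theorem 4 (The horizon cost of finite queries).** *Let $2\le r\le d/2$ and fix a universally feasible policy. On the hidden uniform matroid $U_{r,d}$, put $\overline R(T)=\sup_\mu R_\mu(T)$, and let $\mathbb E_0$ refer to all means being $1/2$. If $\mathbb E_0Q_\infty\le e^{r/8}/8$, then*

$$\limsup_{T\to\infty}\frac{\overline R(T)}{\sqrt{rT\log\log T}}\ge\frac1{64}.$$

*If also $\mathbb E_0\tau_{\rm last}<\infty$, then*

$$\liminf_{T\to\infty}\frac{\overline R(T)}{\sqrt{rT\log T}}\ge\frac1{64}.$$

Our policies meet the query hypothesis whenever $r\ge C\log d$. Some such hypothesis is needed, since a learner could query all $\binom dr$ sets and then obtain regret $O(\sqrt{rdT})$ (Audibert et al., 2014).

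*Proof sketch.* Raise the means of a random $r$-set slightly. Low regret forces a late query to a nearby set. A change of measure then gives a lower bound on the probability of a late query when all means are equal (Appendix F). □

## 6 Relation to prior work

The model, the exchange certificate and the goal of finitely many expected queries are due to Nguyen and Dam (2026). They list the dependence of the transient on all gaps, and the factor-$d$ distance between their query bounds, as limitations. Exchange partners appear earlier in Talebi and Proutière (2016) and Delage and Gaudel (2025). Kim et al. (2025) obtain worst-case guarantees with $O(\log\log T)$ rounds of calls to an optimization oracle. Chen and Honda (2026) study polynomial-time best-of-both-worlds learning on matroids.

Our index and its peeling analysis follow Garivier and Cappé (2011) and Ménard and Garivier (2017). The latter combine minimax and asymptotic optimality for ordinary bandits. Epochs of halving precision are standard in elimination methods (Auer & Ortner, 2010). Packing with nested spans and binary search is known for graphs (Roskind & Tarjan, 1985) and for matroids (Quanrud, 2023). Lemma 2 is folklore about distance scales in finite metrics.

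Hidden random layers go back to Karp et al. (1988), and indistinguishable perturbations of uniform matroids to Jensen and Korte (1982). Iterated-logarithm costs for detecting an unknown gap appear in Farrell (1964) and Jamieson et al. (2014).

## 7 Limitations and conclusion

The worst-case query bounds at balanced rank still differ by $O(\log^2d)$. Theorem 4 determines the dependence on $T$, but not its joint dependence with $d$. Away from balanced rank, the packed policy loses powers of $\log\log(4s)$ in queries and memory. The constants are large, and we make no claim about practical performance.

At balanced rank, the exact asymptotic coefficient and near-minimax regret together cost only polylogarithmically more queries than sublinear regret.

## A Preliminaries

Any two bases $A,A'$ satisfy $|A\setminus A'|\le s$. We use two exchange properties (Brualdi, 1969).

- **Matching.** There is a bijection $\phi:A'\setminus A\to A\setminus A'$ such that every $A-\phi(i)+i$ is a basis.
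- **Symmetric exchange.** For each $j\in A\setminus A'$, some $i\in A'\setminus A$ makes both $A-j+i$ and $A'-i+j$ bases.

A basis has maximum weight exactly when it contains a basis of every superlevel set of the weights. Greedy returns such a basis.

For an optimal basis $B^\star$ and $i\notin B^\star$, the threshold $m_i$ is the least mean of an arm of $B^\star$ in the fundamental circuit of $i$ (Nguyen & Dam, 2026, Section 2). For $i\in B^\star$ it equals $\mu_i$. Hence, for every arm,

$$m_i=\max\{x:i\in\mathrm{cl}(\{j:\mu_j\ge x\})\}.\tag{5}$$

**Lemma A.1.** *Every suboptimal basis $A$ has an exchange $A-j+i$ with $\mu_i-\mu_j\ge\Delta_{\min}$. In particular, $\Delta_{\min}\le1$.*

*Proof.* Choose an optimal $B^\star$ maximizing $|A\cap B^\star|$, and apply symmetric exchange. The basis $B^\star-i+j$ is closer to $A$, so it is suboptimal. Its loss is $\mu_i-\mu_j$. □

*Proof of Lemma 2.* Represent each $g_l$ by an edge between two of the $L$ mean levels. In a cycle, the longest edge is at most the sum of the others. The halving condition makes that sum strictly smaller. The edges therefore form a forest. □

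**Concentration tools.** We use Hoeffding's inequality and Pinsker's inequality $\mathrm{kl}(p,u)\ge2(p-u)^2$. We also use the maximal Chernoff bound for a Bernoulli stream of mean $\mu$:

$$\mathbb P\bigl(\exists n\ge u:\ \widehat\mu_n<\mu,\ \mathrm{kl}(\widehat\mu_n,\mu)\ge a\bigr)\le e^{-ua}.\tag{6}$$

It follows from Ville's inequality applied to the exponential martingale.

## B Certificates and slack

*Proof of Lemma 1.* The prefix $b_1,\dots,b_{\kappa(i)}$ spans $i$, so (5) gives $\theta_i(\mu)\le m_i$. The set $\{a:\mu_a\ge m_i\}$ also spans $i$. It therefore contains an arm $a$ with $\kappa(a)\ge\kappa(i)$, and

$$m_i\le\mu_a\le\theta_a(\mu)+\gamma\le\theta_i(\mu)+\gamma.$$

If $i\notin B$ and $B-j+i$ is a basis, then $j$ belongs to the prefix spanning $i$. Hence $\mu_i-\mu_j\le\gamma$. Exchange matching gives $\Delta(B)\le s\gamma$, and Lemma A.1 gives $\Delta(B)=0$ when $\gamma<\Delta_{\min}$.

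Finally, $\kappa(j(i))=\kappa(i)$, so $\mu_{j(i)}\le\theta_i(\mu)+\gamma\le m_i+\gamma$. Subtracting $\mu_i$ proves the last claim. □

## C Proof of Theorem 1

Every action is $B$ or a stored exchange. The state consists of a constant number of arrays of length $d$. This proves (i).

Put $f_k=\log n_k+\lambda_k$ and $\delta_k=(2dk)^{-10}$. Both schedules satisfy

$$\ell_{k+1}\le2\ell_k,\qquad n_{k+1}\le8n_k,\qquad \ell_k+f_k\lesssim k+\log(2d),\qquad 2\sum_k\delta_k\le d^{-10}.$$

### C.1 Estimation errors

The decision to record a reward precedes that reward. We may therefore take the recorded rewards of each arm to be an initial segment of an infinite i.i.d. stream. Set $\zeta_0=\varepsilon_0=1$ and

$$\zeta_k=\max\Bigl\{\varepsilon_k,\ \max_i|\widehat\mu_{i,n_k}-\mu_i|,\ \max_i\max_{1\le n<n_k}\bigl(\mu_i-U_{i,k}(n)\bigr)\Bigr\}.$$

Call epoch $k$ *clean* if $\zeta_k=\varepsilon_k$.

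**Lemma C.1.** *For $k\ge1$ and $x\ge\varepsilon_k$, $\ \mathbb P(\zeta_k>x)\le\delta_k/(n_kx^2)$.*

*Proof.* Fix an arm and omit its index. Since $n_kx^2\ge\lambda_k$, Hoeffding's inequality gives

$$\mathbb P(|\widehat\mu_{n_k}-\mu|>x)\le2e^{-2n_kx^2}\le e^{-\lambda_k}/(n_kx^2).$$

Suppose $U_k(n)<\mu-x$. Then $\widehat\mu_n<\mu-x$ and $n\,\mathrm{kl}(\widehat\mu_n,\mu-x)>\log(n_k/n)+\lambda_k$. For $p\le y\le\mu$ we have $\mathrm{kl}(p,\mu)\ge\mathrm{kl}(p,y)+\mathrm{kl}(y,\mu)$. Consequently,

$$\mathrm{kl}(\widehat\mu_n,\mu)>\frac{\log(n_k/n)+\lambda_k}{n}+2x^2.$$

Cover $[1,n_k]$ by geometric intervals $[u,v]$ with $v\le\min\{(1+1/f_k)u,n_k\}$. At most $1+(f_k+1)\log n_k\le f_k^2$ intervals are needed. On one interval, apply (6) with $a=(\log(n_k/v)+\lambda_k)/v+2x^2$. Since $u/v\ge1-1/f_k$ and $2u\ge v$,

$$ua\ge\log(n_k/v)+\lambda_k-1+vx^2.$$

The probability for that interval is thus at most $(v/n_k)e^{1-\lambda_k-vx^2}\le e^{-\lambda_k}/(n_kx^2)$.

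It remains to check that $d(f_k^2+1)e^{-\lambda_k}\le\delta_k$. With $y=2dk\ge4$, we have $f_k\le2.4k+40\log y\le16y$. The left side is therefore at most $129y^{-17}\le y^{-10}$. □

In particular, epoch $k$ is unclean with probability at most $\delta_k$. Integrating the tail gives

$$\mathbb E[\zeta_k\mathbf 1\{\zeta_k>x\}]\le\frac{2\delta_k}{n_kx}\quad(x\ge\varepsilon_k),\qquad\mathbb E\zeta_k\le2\varepsilon_k.\tag{7}$$

For $0<x\le1$ it follows that

$$\sum_{k\ge0}n_{k+1}\,\mathbb E[\zeta_k\mathbf 1\{\zeta_k\ge x\}]\lesssim\frac{\log(2d/x)}x.\tag{8}$$

Indeed, terms with $\varepsilon_k\ge x/2$ are $O(\ell_{k+1}2^k)$, and the others are $O(\delta_k/x)$.

### C.2 Build count and stabilization

Let $\gamma_k$ be the slack of the certificate used in epoch $k$.

**Lemma C.2.** *For all $k\ge0$, $\gamma_{k+1}\le8\zeta_k$. If epoch $k$ ends in a rebuild, then*

$$\gamma_{k+1}\le2\zeta_k,\qquad\gamma_k>6\varepsilon_k-2\max_i|\widehat\mu_{i,n_k}-\mu_i|.$$

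*Proof.* The case $k=0$ is trivial. For $k\ge1$, a measured arm has $\mu_i\le\nu_i+\zeta_k$, and a screened arm has

$$\mu_i\le\theta_i(\nu)-3\varepsilon_k+\zeta_k.\tag{9}$$

All basis arms are measured, so $|\theta_i(\nu)-\theta_i(\mu)|\le\zeta_k$. Without a rebuild, the test in step 4 gives $\gamma_{k+1}\le6\varepsilon_k+2\zeta_k\le8\zeta_k$.

Suppose there is a rebuild, and let $\theta'$ refer to the new certificate. The measured arms contain the old basis, so the new basis consists of measured arms. By the greedy property, $\theta_i'(\nu)$ is the largest $x$ such that the measured arms with $\nu_j\ge x$ span $i$. Thus $\theta'_i(\nu)\ge\theta_i(\nu)$ for all $i$, and $\theta'_i(\nu)\ge\nu_i$ for measured $i$. Every arm therefore satisfies

$$\mu_i\le\theta'_i(\nu)+\zeta_k\le\theta'_i(\mu)+2\zeta_k.$$

The lower bound on $\gamma_k$ follows from the triggering inequality. □

A rebuild in a clean epoch has $\gamma_k>4\varepsilon_k$ and $\gamma_{k+1}\le2\varepsilon_k$. Slack does not change between rebuilds. By Lemma 2, any run of consecutive clean epochs contains at most $L-1$ rebuilds. With $N_{\rm err}$ unclean epochs, the number of builds is at most

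$$1+N_{\rm err}+(N_{\rm err}+1)(L-1)=L(1+N_{\rm err}).$$

Since $\mathbb EN_{\rm err}\le d^{-10}$, the query bound follows. Almost surely all late epochs are clean, so $\gamma_k\to0$. There are finitely many gaps, so eventually $\gamma_k=0$. This proves (ii).

For (iii), let $g_{\min}$ be the smallest gap, or $1$ if there is none. A rebuild in epoch $k$ requires either $\max_i|\widehat\mu_{i,n_k}-\mu_i|>\varepsilon_k$ or $\gamma_k\ge g_{\min}$. Epoch $k$ ends by round $C_dn_k$, for a constant $C_d$ depending only on $d$. Hence

$$\mathbb E\tau_{\rm last}\le C_d\sum_kn_k\bigl[2de^{-2\ell_k}+\mathbb P(\zeta_{k-1}\ge g_{\min}/8)\bigr].$$

The first part converges because $\ell_k\ge k$ and $e^2>4$. The second converges by (8).

### C.3 Instance-dependent regret

Let $M_{i,k}\le n_k$ count the plays for arm $i$ in step 2 of epoch $k$. Losses below $\Delta_{\min}$ are zero. Lemma 1 therefore bounds the regret of epoch $k$ by

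$$4qs\,n_k\gamma_k\mathbf 1\{\gamma_k\ge\Delta_{\min}\}+\sum_{i\in E_+}(\Delta_i+\gamma_k)M_{i,k}.\tag{10}$$

By Lemma C.2 and (8), the first terms have total expectation $O(qs\Lambda/\Delta_{\min})$.

Put $\bar\zeta_k=\max\{\zeta_{k-1},\zeta_k\}$. Lemmas 1 and C.2 show that a play for $i$ at count $n$ requires

$$U_{i,k}(n)>m_i-\gamma_k-\zeta_k-3\varepsilon_k\ge m_i-12\bar\zeta_k.\tag{11}$$

Fix $i\in E_+$ and write $\mu,m,\Delta$ for $\mu_i,m_i,\Delta_i$. Let $I=\mathrm{kl}(\mu,m)\ge2\Delta^2$ and $t_k=\Delta/(48k^3)$. Call epoch $k$ *regular* if $\bar\zeta_k\le t_k$.

*Irregular epochs.* Here $\Delta+\gamma_k\le56k^3\bar\zeta_k$. Their expected contribution is at most

$$56\sum_kk^3n_k\,\mathbb E[\bar\zeta_k\mathbf 1\{\bar\zeta_k>t_k\}].$$

If $t_k\ge\varepsilon_{k-1}$, the summand is $O(k^6\delta_{k-1}/\Delta)$ by (7). Otherwise $2^k<96k^3/\Delta$, so $k\lesssim\Lambda$, and the summand is $O(k^3\ell_k2^k)$. The total is $O(\Lambda^7/\Delta)$.

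*Regular epochs.* Let $M(K)$ count the plays for $i$ in regular epochs $k\le K$. Each occurs at a different count $n$. The expected number of $n\ge1$ with $\widehat\mu_{i,n}>\mu+\Delta/2$ is at most $\sum_ne^{-n\Delta^2/2}\le2/\Delta^2$.

Consider a play at count $n\ge1$ with $p=\widehat\mu_{i,n}\le\mu+\Delta/2$, and put $x=12t_k\le\Delta/4$. By (11), $n\,\mathrm{kl}(p,m-x)\le f_k$. Integrating $\partial_u\mathrm{kl}(p,u)=(u-p)/(u(1-u))$ gives

$$\mathrm{kl}(p,m)-\mathrm{kl}(p,m-x)\le\frac{x(m-p)}{(m-x)(1-m)},\qquad\mathrm{kl}(p,m-x)\ge\frac{(m-p)^2}{8(m-x)}.$$

Since $m-p\ge\Delta/2$, these imply

$$n\,\mathrm{kl}(p,m)\le f_k\Bigl(1+\frac4{(1-m)k^3}\Bigr)\le\Phi:=f_K+\frac{C\log(2d)}{1-m}.$$

Let $V_n$ be the log-likelihood ratio of $\mu$ against $m$ on the first $n$ recorded rewards, with $V_0=0$. Then $V_n\le n\,\mathrm{kl}(p,m)\le\Phi$ at such a play.

The walk $V$ has drift $I$ and increments at most $\Delta/(1-m)$. By Wald's identity, it first exceeds $\Phi$ after at most $(\Phi+\Delta/(1-m))/I$ steps in expectation. Moreover,

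$$\mathbb Ee^{-V_1/2}=\sqrt{\mu m}+\sqrt{(1-\mu)(1-m)}\le\sqrt{1-\Delta^2}.$$

By the strong Markov property, the expected number of later visits to $(-\infty,\Phi]$ is at most $\sum_{n\ge1}\mathbb P(V_n<0)\le2/\Delta^2$. Thus, for every $K$,

$$\mathbb EM(K)\le\frac{f_K}I+\frac{C\log(2d)}{(1-m)\Delta^2}.\tag{12}$$

In a regular epoch $\gamma_k\le8t_k$. The regular terms $\gamma_kM_{i,k}$ in (10) therefore have total expectation at most

$$\sum_k8t_k\,\mathbb EM(k)\lesssim\frac{\log(2d)}{(1-m)\Delta}.$$

If epoch $k\ge2$ begins by round $T$, then $n_k\le8n_{k-1}\le8T$. Let $K$ be the largest index with $n_K\le8T$, or $1$ if there is none. Then

$$f_K\le\log T+20\log\log(8T)+C\log(2d).$$

Multiply (12) by $\Delta$, add the other contributions, and sum over $E_+$. This proves (3). The known-matroid lower bound gives the limit in (iv).

### C.4 Worst-case regret

By (11), a play for $i$ at count $n$ has $\Delta_i\le(U_{i,k}(n)-\mu_i)_++12\bar\zeta_k$. Pinsker's inequality gives

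$$\sum_{n=0}^{n_k-1}\mathbb E(U_{i,k}(n)-\mu_i)_+\le1+\sum_{n=1}^{n_k}\Bigl(\frac1{2\sqrt n}+\sqrt{\frac{\log(n_k/n)+\lambda_k}{2n}}\Bigr)\lesssim\sqrt{n_k\lambda_k}\lesssim\ell_k2^k.$$

Combining this with (7) and (10),

$$\mathbb E[\text{regret of epoch }k]\lesssim qs\,\ell_k2^k.\tag{13}$$

If $T<qn_1$, then (v) follows from $R_\mu(T)\le sT$. Otherwise let $k$ be the largest index with $qn_{k-1}\le T$. No later epoch begins by round $T$. We have $q\ell_k4^k\lesssim T$ and $\ell_k\lesssim\psi(T)$. Summing (13) gives $R_\mu(T)\lesssim qs\ell_k2^k\lesssim s\sqrt{qT\psi(T)}$. □

## D Proof of Theorem 2

### D.1 One packing

**Lemma D.1.** *The routine $\mathrm{Pack}(F,v,b,K)$ can be run with at most $2d+q\lceil\log_2\min\{K,r+1\}\rceil$ queries. Its outputs are bases, and the sets $A_l\setminus B'$ are disjoint. Let $Y$ be the set of arms of $F$ that lie in no output.*

(a) *If $A$ is an output, $i\in F\setminus A$, and $A-j+i$ is a basis, then $v_i\le v_j+b\mathbf 1\{j\notin B'\}$.*

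(b) *Every basis $A\subseteq F$ satisfies $b|A\cap Y|\le v(B')-v(A)+b\lfloor q/K\rfloor$.*

*Proof.* The scan maintains $\mathrm{cl}(A_1)\supseteq\dots\supseteq\mathrm{cl}(A_K)$. Indeed, the scanned arm is spanned by every set before the chosen index and by none from that index on. Either update therefore preserves independence and nesting. Each $A_l$ ends up spanning $B'$, so it is a basis. Disjointness holds by construction.

Computing $B'$ and querying $A_1+i$ for every arm takes at most $2d$ queries. At most $q$ arms are rejected by $A_1$. Nested independent sets of equal size have the same closure. For a rejected arm, the required index is therefore the first index of one of at most $\min\{K-1,r\}$ smaller sizes, or it does not exist. Binary search gives the stated cost.

Let $O_l$ consist of the arms of $F\setminus B'$ that lie in none of $A_1,\dots,A_{l-1}$. Then $A_l$ is the greedy basis of $B'\cup O_l$ for the weights $v+b\mathbf 1_{O_l}$. Every other arm of $F$ is spanned by arms of $B'$ of at least its own weight. Including these arms changes the rank of no superlevel set. Thus $A_l$ maximizes $v(A)+b|A\cap O_l|$ over all bases in $F$. Together with the optimality of $B'$ for $v$, this proves (a).

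For (b), choose $l$ with $|A_l\setminus B'|\le\lfloor q/K\rfloor$. Since $Y\subseteq O_l$,

$$v(A)+b|A\cap Y|\le v(A_l)+b|A_l\setminus B'|\le v(B')+b\lfloor q/K\rfloor.\qquad\square$$

The live sets decrease and always contain every stored basis. In particular they are spanning, and the policy is universally feasible.

### D.2 Build count and stabilization

Call phase $k$ *accurate* if $|v_i^k-\mu_i|\le w_i^k$ for all $i\in F_k$. Phase 1 is accurate, and phases after Algorithm 2 stops count as accurate. If $p_{h,k}=0$, the corresponding radius exceeds one. Otherwise $p_{h,k}\ge\ell_k/(x_hu_{k+1})^2$. The samples are fresh, so

$$\mathbb P(\text{phase }k+1\text{ is inaccurate})\le2de^{-2\ell_k}\le\delta_k.\tag{14}$$

In an accurate phase, put $g=\mu_i-\mu_j$. The middle expression of (1) lies in $[g-2(w^k_i+w^k_j),\,g]$. Therefore

$$\text{(1) holds}\ \Longrightarrow\ zu_k<g<2zu_{k_h},\tag{15}$$

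$$\text{(1) fails and }g\le zu_{k_h}\ \Longrightarrow\ g\le zu_k+4(w_i^k+w_j^k).\tag{16}$$

*Queries.* Consider a rebuild of tier $h$ in an accurate phase $k$. By (15), charge it to a pair $(z,l)$ with $k_h\le l\le k$ such that $(zu_l,2zu_l]$ contains a gap. Each pair is charged at most twice by that tier. For fixed $z$, Lemma 2 applied to even and odd $l$ separately allows at most $2(L-1)$ values of $l$. By (14), the expected number of builds of tier $h$ is at most

$$2+4(L-1)|Z_h|\le2+4(L-1)(J-h+4).$$

Each build costs $O(c_{d,r})$ queries, which gives the bound at arbitrary rank.

At balanced rank, $\log K_h=O((4/3)^h)$ and $(4/3)^J=O(\log d)$. The expected total is then

$$O\Bigl(Ld\sum_{h\le J}(J-h+4)(4/3)^h\Bigr)=O(Ld\log d).$$

*Memory.* A tier is described by one membership bit and one index in $\{1,\dots,K_h+1\}$ per arm. This takes $O(d)$ words. At balanced rank all tiers together take $O(d\sum_h(4/3)^h)=O(d\log d)$ bits, which fit in $O(d)$ words.

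*Last rebuild.* The positive numbers of the form $g-zu_l$, with $g$ a gap, $z\in\bigcup_hZ_h$ and $l\ge1$, are bounded away from zero. All radii tend to zero deterministically. There is therefore an instance-dependent index $\bar k$ with two properties:

- Every $zu_{\bar k}$ is smaller than every gap.
- In an accurate phase $k\ge\bar k$, condition (1) is equivalent to $0<\mu_i-\mu_j\le zu_{k_h}$.

Suppose phases $k-1\ge\bar k$ and $k$ are accurate. If the tier was built in phase $k-1$, these properties exclude a rebuild in phase $k$. If it was not, the equivalent condition failed on $F_{k-1}$, so it fails on $F_k$. By (14), a rebuild in a late phase $k$ has probability at most $4de^{-2\ell_{k-2}}$. That phase ends by round $C_d\ell_k4^k$. Under the standard schedule, the sum of these products converges.

The inserted phases do not affect Algorithm 1, and its epoch $k$ still ends by round $C_dn_k$. Its query and stabilization bounds remain valid.

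### D.3 Loss of the stored bases

Put $\bar x_h=x_{\max(h-2,0)}$, and let $B_h$ be the basis $B'$ of tier $h$.

**Lemma D.2.** *If phases $1,\dots,k$ are accurate, every basis $A$ stored by tier $h$ after step 1 of phase $k$ satisfies*

$$\Delta(A)\le86u_k\bigl(s\bar x_h+y_h|A\setminus B_h|\bigr).$$

*Proof.* Fix an optimal basis $B^\star$. We first prove by induction that $B^\star\subseteq F_k$ and

$$w^k(S)\le\frac{\Delta(A)}{16}+4su_k\quad\text{for all bases }A\subseteq F_k\text{ and }S\subseteq A\text{ with }|S|\le s.\tag{17}$$

Both statements hold at $k=1$. Assume them through phase $k$. Consider tier $h$ after step 1, and let $l\le k$ be the phase in which it was built. Let $Y_h$ be its uncovered set. For a basis $A\subseteq F_l$, apply (17) to $A\setminus B_h$ and $B_h\setminus A$:

$$v^l(B_h)-v^l(A)\le\Delta(A)-\Delta(B_h)+\frac{\Delta(A)+\Delta(B_h)}{16}+8su_l\le2\Delta(A)+8su_l.$$

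Lemma D.1(b), with $b=16y_hu_l$ and $u_l\ge u_k$, gives

$$|A\cap Y_h|\le\Bigl\lfloor\frac s{y_h}\Bigr\rfloor+\frac s{2y_h}+\frac{\Delta(A)}{8y_hu_k}.$$

For $h=J$ and $A=B^\star$, the right side is below one. Hence $B^\star\subseteq F_{k+1}$.

An arm whose least covering tier is $h+1$ belongs to $Y_h$. Since $\sum_hx_{h+1}/y_h<1$,

$$w^{k+1}(S)\le u_{k+1}\Bigl(2s+\sum_{h<J}x_{h+1}|A\cap Y_h|\Bigr)\le u_{k+1}\Bigl(\frac{7s}2+\frac{\Delta(A)}{8u_k}\Bigr).$$

This proves (17) at $k+1$.

Now let $A$ be stored by tier $h$, built in phase $l\le k$. Take an exchange matching $\phi:B^\star\setminus A\to A\setminus B^\star$. For $j=\phi(i)$, Lemma D.1(a) and accuracy give $\mu_i-\mu_j\le z_iu_l$, where

$$z_i=3\max\bigl\{w_i^l/u_l,\ w_j^l/u_l,\ \bar x_h,\ 16y_h\mathbf 1\{j\notin B_h\}\bigr\}\in Z_h.$$

Both arms lie in $F_k$. Therefore

$$\mu_i-\mu_j\le z_iu_k+4(w_i^k+w_j^k).$$

This is immediate if $l=k$, and follows from (16) otherwise. Sum over $i$, bounding each maximum by a sum. Apply (17) at phases $l$ and $k$ to both sides of the matching:

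$$\Delta(A)\le\frac7{16}\Delta(A)+u_k\bigl(56s+3s\bar x_h+48y_h|A\setminus B_h|\bigr).$$

Since $\bar x_h\ge2$, rearranging proves the lemma. □

For $h\ge2$ we have $y_h\bar x_h/x_h^2=(h+2)^2x_h^{-5/48}$, so $\sum_{h\ge0}y_h\bar x_h/x_h^2<\infty$. Also $K_h+1\le3y_hq/s$. The length of phase $k$ is therefore

$$D_k=\sum_h(K_h+1)p_{h,k}=\Theta\bigl((q/s)\ell_k4^k\bigr).\tag{18}$$

Within a tier, the sets $A\setminus B_h$ have total size at most $q$. Under the hypothesis of Lemma D.2, the regret from playing the stored bases in phase $k$ is at most

$$86u_k\sum_hp_{h,k}\bigl((K_h+1)s\bar x_h+y_hq\bigr)\lesssim q\ell_k2^k.\tag{19}$$

Finally, $y_0<11$, and $y_J\le y_{J-1}^2\le s^2$ if $J\ge1$. Under the same hypothesis, every stored basis has

$$\Delta(A)\le86\cdot22\,s^3u_k<2^{k_*-k}.\tag{20}$$

### D.4 Regret

Let $\mathcal G$ be the event that every epoch is clean and every phase is accurate. Then $\mathbb P(\mathcal G^c)\le d^{-10}$. Note that $2^{k_*}=\Theta(s^3)$ and $\ell_{k+k_*}\lesssim\ell_k$.

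*On $\mathcal G$.* By (9) and Lemma 1, an arm screened in epoch $k$ has $\Delta_i\ge\varepsilon_k$. By (20), each basis $A$ stored in phase $k+k_*$ has $\Delta(A)<\varepsilon_k$. Thus $A$ contains only measured arms, and

$$\nu(B)-\nu(A)\le\varepsilon_k+2s\varepsilon_k\le3s\varepsilon_k.$$

The guard never fails, so (19) applies to every phase. By (20), phase $k$ has no regret once $2^{k_*-k}\le\Delta_{\min}$. The total regret of the phases on $\mathcal G$ is $O(qs^3\Lambda/\Delta_{\min})$.

*Off $\mathcal G$.* On every path, the basis $B$ after epoch $k$ is measured and has loss at most $8s\zeta_k$. By (2), each action in phase $k+k_*$ has loss at most $13s\zeta_k$. By (7),

$$\mathbb E[\zeta_k\mathbf 1_{\mathcal G^c}]\le\varepsilon_k\mathbb P(\mathcal G^c)+2\delta_k\varepsilon_k\le3d^{-10}\varepsilon_k.$$

Actions in the first $k_*$ phases have loss at most $s$. With (18), both cases give

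$$\mathbb E[\mathbf 1_{\mathcal G^c}\cdot\text{regret of phase }k]\lesssim d^{-7}q\ell_k2^k.\tag{21}$$

Put $x=\Delta_{\min}/(13s)$. Phase $k+k_*$ has no regret unless $\zeta_k\ge x$. If $\varepsilon_k<x/2$, then (7) and $D_{k+k_*}\lesssim qs^5n_k$ bound its expected regret by $O(qs^7\delta_k/\Delta_{\min})$. Use (21) for all earlier phases. The total off $\mathcal G$ is $O(q\Lambda/\Delta_{\min})$.

Adding the regret of Algorithm 1 proves (3) with $qs^3$ in place of $qs$.

For (4), group each phase $k$ with the preceding epoch $k-k_*$, if there is one. By (13), (19) and (21), this group has expected regret $O(q\ell_k2^k)$. If $T<D_1$, the bound $R_\mu(T)\le sT$ suffices. Otherwise let $k$ be the largest index with $D_{k-1}\le T$. No later group begins by round $T$, and (18) gives

$$R_\mu(T)\lesssim q\ell_k2^k\lesssim\sqrt{sq\ell_kT}\lesssim\sqrt{sqT\psi(T)}.\qquad\square$$

## E Proof of Theorem 3

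Put $n=L-1$ and $w=\lceil10(d/r)\log d\rceil$. Then $nw\le d/4$ and $n\le r/2$. Consider chains

$$E=E_0\supset E_1\supset\dots\supset E_n,\qquad W_j=E_{j-1}\setminus E_j,\qquad|W_j|=w.$$

Let $\mathcal M_j$ have as independent sets those $S$ with $|S\cap E_l|\le r-l$ for $0\le l\le j$. It arises from the uniform matroid of rank $r-j$ on $E_j$ by adding $W_l$ as coloops and truncating to rank $r-l+1$, for $l=j,\dots,1$. It is therefore a loopless matroid of rank $r$.

The *type* of a set $S$ is the least $l\le n$ with $|S\cap E_l|>r-l$, if there is one. For $l\ge1$, type $l$ implies

$$|S\cap E_{l-1}|=r-l+1,\qquad S\cap W_l=\varnothing.\tag{22}$$

Given $1/4=g_1>g_2>\dots>0$, let $\mu^j$ equal $1/2$ on $E_j$ and $1/2-g_l$ on $W_l$ for $l\le j$. *Run $j$* is the run of the policy on $(\mathcal M_j,\mu^j)$.

### E.1 Certifying one rank drop

**Lemma E.1.** *Run $j$ almost surely makes at least $d/4$ queries of type $j$.*

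*Proof.* Put $\rho=r-j+1$, and consider an infinite transcript with fewer such queries. We construct a matroid that gives the same answers but has a better basis.

By (22), the queries $S$ of type $j$ give a family $\mathcal H$ of $\rho$-sets $S\cap E_{j-1}\subseteq E_j$. While two members share at least $\rho-1$ elements, replace them by their union. This does not increase $\sum_{H\in\mathcal H}(|H|-\rho+1)$. That sum starts below $d/4\le|E_j|-\rho+1$. Hence no final member equals $E_j$.

Define $\mathcal N$ on $E_{j-1}$ as follows. Its independent sets are all sets of size below $\rho$, together with the $\rho$-sets contained in no member of $\mathcal H$. A $(\rho-1)$-set lies in at most one member $H$, and an independent $\rho$-set has an element outside $H$. This gives the augmentation axiom, so $\mathcal N$ is a matroid. Since no member equals $E_j$, a $(\rho-1)$-subset of $E_j$ can be augmented within $E_j$. Thus $E_j$ has rank $\rho$ in $\mathcal N$.

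Extend $\mathcal N$ to a matroid $\mathcal M'$ on $E$ by adding $W_l$ as coloops and truncating to rank $r-l+1$, for $l=j-1,\dots,1$. Every independent set of $\mathcal M_j$ is independent in $\mathcal M'$. In particular, $\mathcal M'$ is loopless and has rank $r$. Sets of type below $j$ remain dependent, as do the queried sets of type $j$. So $\mathcal M'$ agrees with the whole transcript.

The optimal value of a matroid is $\int_0^1\mathrm{rank}(\{i:\mu^j_i>x\})\,dx$. No rank is smaller in $\mathcal M'$ than in $\mathcal M_j$, and the top level $E_j$ has larger rank. Hence $\mathcal M'$ has a strictly larger optimal value.

There are finitely many matroids on $E$. If the lemma failed, one fixed such $\mathcal M'$ would agree with the transcript with positive probability. Use the same rewards and policy randomness on $(\mathcal M',\mu^j)$. On that event the two runs coincide, so the policy plays only bases of $\mathcal M_j$. Its regret on $(\mathcal M',\mu^j)$ is then linear, contradicting consistency. □

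### E.2 Combining the scales

Choose the numbers $g_j$ recursively. Given $g_1,\dots,g_j$, Lemma E.1 provides a time $T_j$ such that, for each of the finitely many chains, run $j$ makes at least $d/4$ queries of type $j$ by $T_j$ with probability at least $1-1/(8n)$. Then set

$$g_{j+1}=\min\{g_j/2,\ 1/(8ndT_j)\}.$$

Draw the chain uniformly. Couple all runs through common policy randomness and common uniform variables generating the rewards. For each $j\le n$, exclude three events.

1. Run $j$ makes fewer than $d/4$ queries of type $j$ by $T_j$. This has probability at most $1/(8n)$.
2. The reward arrays of runs $j$ and $n$ differ by time $T_j$. For $j<n$ this has probability at most $dT_jg_{j+1}\le1/(8n)$, and for $j=n$ it is impossible.
3. One of the first $d^2$ queries of run $j$ has type above $j$.

To bound the third event, note that run $j$ depends on the chain only through $E_1,\dots,E_j$. Fix $l>j$ and condition on that run and on $E_1,\dots,E_{l-1}$. Then $W_l$ is a uniform $w$-subset of $E_{l-1}$. By (22), a given query has type $l$ only if $W_l$ avoids a prescribed set of size at least $r/2$. This has probability at most

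$$(1-r/(2d))^w\le d^{-5}.$$

The third event therefore has probability at most $nd^{-3}$.

All excluded events together have probability at most $1/4+n^2d^{-3}\le1/2$. Outside them, run $n$ agrees with each run $j$ until time $T_j$ or the $d^2$-th query, whichever comes first. Thus run $n$ either makes $d^2$ queries, or makes at least $d/4$ queries of each type $1,\dots,n$. In both cases $Q_\infty\ge nd/4$.

Some fixed chain achieves this with probability at least $1/2$. Its mean vector $\mu^n$ has $L$ levels. □

## F Proof of Theorem 4

Removing one $r$-set from the bases of $U_{r,d}$ leaves a loopless rank-$r$ matroid whose oracle differs only on that set (Jensen & Korte, 1982; Nguyen & Dam, 2026, Proposition 4.4). By universal feasibility, the policy on $U_{r,d}$ therefore almost surely plays only sets that it has already queried.

Fix $T$ and $1\le a\le T/32$, and put $t_0=\lfloor T/(32a)\rfloor$. We claim that

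$$\overline R(T)\le\sqrt{arT}/32\quad\Longrightarrow\quad\mathbb P_0(Q_T>Q_{t_0})\ge e^{-2a}/4.\tag{23}$$

Let $g=\frac12\sqrt{a/(rT)}$ and let $S$ be a uniform $r$-subset of $E$. Under $\mathbb P_S$, the arms of $S$ have mean $1/2+g$ and the others have mean $1/2$. Since $\mathrm{kl}(1/2+g,1/2)\le4g^2$, the laws of the history through round $t$ satisfy

$$\mathrm{KL}(\mathbb P_S^t,\mathbb P_0^t)\le4g^2rt=at/T.$$

Call an $r$-set $A$ *near* if $|A\cap S|\ge3r/4$. For fixed $A$, the intersection has mean at most $r/2$. Hoeffding's (1963) bound for sampling without replacement shows that $A$ is near with probability at most $e^{-r/8}$.

Under $\mathbb P_0$, averaged over $S$, the probability of ever querying a near set is therefore at most $e^{-r/8}\,\mathbb E_0Q_\infty\le1/8$. Pinsker's inequality bounds the total variation through round $t_0$ by $1/8$. So under $\mathbb P_S$, averaged over $S$, a near set is queried by round $t_0$ with probability at most $1/4$.

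A basis that is not near loses at least $gr/4$. The hypothesis of (23) says that $\overline R(T)\le grT/16$. Hence, under each $\mathbb P_S$, a near set is played by round $T$ with probability at least $3/4$. That set must have been queried.

The mixture of the laws $\mathbb P_S$ thus gives probability at least $1/2$ to $\{Q_T>Q_{t_0}\}$. By convexity, its divergence from $\mathbb P_0$ through round $T$ is at most $a$. Data processing gives

$$a\ge\tfrac12\log\frac1{\mathbb P_0(Q_T>Q_{t_0})}-\log2,$$

which proves (23).

Suppose the first conclusion fails. Then (23) applies with $a=\frac14\log\log T$ for all large $T$. Along $T_j=\lceil e^{j^2}\rceil$, the windows $(t_0,T_j]$ are eventually disjoint. The $j$-th window contains a query with $\mathbb P_0$-probability $\Omega(1/j)$. Hence $\mathbb E_0Q_\infty=\infty$, a contradiction.

Suppose the second conclusion fails. Then (23) applies with $a=\frac14\log T$ along an unbounded sequence of horizons. Along that sequence,

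$$\mathbb E_0\tau_{\rm last}\ge\Bigl\lfloor\frac T{8\log T}\Bigr\rfloor\frac1{4\sqrt T}\longrightarrow\infty,$$

again a contradiction. □
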